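# UNIFORM SECOND ORDER CONDITIONS FOR INVEXITY OF VECTOR-VALUED FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Let $F=(f_1,\dots,f_k)$ be a $C^{11}$-map on $R^n$ which is invex at $x_0$ with respect to a convex cone $Q$. Sach and Phuong showed that, for each direction $v$, some element $M$ of $\partial^2f_1(x_0)\times\dots\times\partial^2f_k(x_0)$ satisfies a second order inequality along $v$. This paper asks whether $M$ can be chosen independently of $v$. Assume that $F'(x_0)(R^n)+Q$ has nonempty interior. For $n\geqslant3$, such a choice is possible for all invex maps with the given Jacobian if and only if no coordinate has the same strict sign on two extreme rays of the multiplier cone. If $Q$ is the orthant or the Lorentz cone, or if $k\leqslant3$, one element always serves all directions of any given plane.

## 1. INTRODUCTION

Let $X=R^n$, $Y=R^k$, and let $Q\subset Y$ be a convex cone containing $0$. Fix $x_0\in X$ and a $k\times n$ matrix $A$, and put

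$$\Gamma=A(X)+Q,\qquad \Lambda=\Gamma^+=\{y\in Q^+:A^Ty=0\},$$

where $^+$ denotes the positive polar cone. We call $\Lambda$ the multiplier cone. A map $F:X\to Y$ with $F'(x_0)=A$ is $Q$-invex at $x_0$ if

$$F(x)-F(x_0)\in\Gamma\qquad\text{for all } x \text{ near } x_0. \tag{1.1}$$

This notion goes back to Hanson [7] for $Q=R^k_+$ and to Craven [4] for general cones. We write $\mathcal I(A,Q)$ for the class of such maps which are of class $C^{11}$, that is, whose derivative is Lipschitz near $x_0$.

Sach and Phuong [12] studied this class through the product $\partial^2F(x_0)=\partial^2f_1(x_0)\times\dots\times\partial^2f_k(x_0)$ of the generalised Hessians introduced in [9]. By [12, Theorem 3.2], every $F\in\mathcal I(A,Q)$ satisfies

$$(\forall v\in X)\ (\exists M\in\partial^2F(x_0))\ (\forall y\in\Lambda)\qquad yM[v,v]\geqslant0, \tag{1.2}$$

where $yM=\sum y_iM_i$. They also showed that $\exists M$ cannot be changed to $\forall M$. There remains the intermediate statement

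$$(\exists M\in\partial^2F(x_0))\ (\forall v\in X)\ (\forall y\in\Lambda)\qquad yM[v,v]\geqslant0. \tag{1.3}$$

When $\Gamma$ is closed, (1.3) says that one of the second order Taylor polynomials of $F$ is itself invex. Our question is whether an invex map must have such a polynomial.

For one function the answer is known to be yes: Jensen's lemma gives a positive semidefinite element of $\partial^2f(x_0)$ at a local minimum (see [3, Lemmas A.3 and A.4]). On the other hand, Barbet, Daniilidis and Soravia [1] showed that a $C^{11}$-function on the plane need not have a touching $C^2$ minorant with Hessian in $\partial^2f(x_0)$. The second order conditions for $C^{11}$ vector problems in [5, 6] are, like (1.2), stated one direction at a time. We have not found (1.3) studied for vector-valued maps.

We assume throughout that

$$\operatorname{int}\Gamma\neq\emptyset. \tag{1.4}$$

This holds if $\operatorname{int}Q\ne\emptyset$, and without it the sufficient condition of [12, Theorem 3.2] is never satisfied. For $n\geqslant3$ we find all pairs $(A,Q)$ satisfying (1.4) for which invexity implies (1.3). We also show that for several standard cones $M$ can be chosen uniformly on each plane, even when (1.3) fails. For Hanson's invexity this gives a complete answer. One $M$ always serves a plane, whereas for $n\geqslant3$ one $M$ always serves the whole space exactly when the minimal positively dependent subfamilies of the gradients $f_i'(x_0)$ are pairwise disjoint.

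Section 2 contains notation and five lemmas. The two main theorems are proved in Section 3 and illustrated in Section 4. Section 5 shows that (1.3), where valid, is the strongest necessary condition expressible through $A$ and $\partial^2F(x_0)$, and it treats smaller generalised Hessians.

## 2. PRELIMINARIES

In proofs we take $x_0=0$ and $F(0)=0$. Let $E$ be the space of symmetric $n\times n$ matrices, identified with bilinear forms. For $M\in E^k$, the vector $M[v,v]\in Y$ has components $M_i[v,v]$. We give $E^k$ the inner product $\langle B,M\rangle=\sum\operatorname{tr}(B_iM_i)$. For $y\in Y$ and $P\in E$ we put $y\otimes P=(y_1P,\dots,y_kP)$, so that $\langle y\otimes vv^T,M\rangle=yM[v,v]$.

We call $M$ *admissible on a subspace* $V\subset X$ if $yM[v,v]\geqslant0$ for all $v\in V$ and $y\in\Lambda$. Equivalently, $M[v,v]\in\overline\Gamma$ for all $v\in V$.

Fix $z_0\in\operatorname{int}\Gamma$. The set

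$$D=\{y\in\Lambda:\langle y,z_0\rangle=1\}$$

is a compact convex base of $\Lambda$, and its extreme points generate the extreme rays of $\Lambda$. A vector $z$ with $\langle y,z\rangle>0$ for all $y\in D$ lies in $\operatorname{int}\overline\Gamma=\operatorname{int}\Gamma$. If $\Lambda=\{0\}$, then $D$ is empty and every $M$ is admissible.

For a $C^{11}$-map $F$, let $\mathcal HF(x_0)$ be the convex hull of all limits of sequences $F''(x_j)$, where $x_j\to x_0$ and $F$ is twice differentiable at $x_j$. This set is nonempty, compact and convex. For a real-valued $f$ it is the generalised Hessian $\partial^2f(x_0)$ of [9], and in general $\mathcal HF(x_0)\subset\partial^2F(x_0)$.

For a compact convex set $H$, we write $G''\in H$ if $G'$ is locally Lipschitz and $G''(x)\in H$ almost everywhere. A continuous map has this property if and only if its mollifications have it. Consequently:

1. The property $G''\in H$ is preserved by averages and by locally uniform limits.
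2. If $G''\in H$ on $X$, then the restriction of $G$ to a subspace $V$ has the same property, with $H$ replaced by the set of restrictions of its elements to $V$.

A *model* is a map $G$ with Lipschitz derivative such that $G(tx)=t^2G(x)$ for all real $t$. In particular, models are even.

**LEMMA 2.1.** *For every $F\in\mathcal I(A,Q)$ there is a model $G:X\to\overline\Gamma$ with $G''\in\mathcal HF(x_0)$.*

PROOF: Near $0$, the map $\rho(x)=F(x)-Ax$ takes values in $\Gamma$ and satisfies $\|\rho(x)\|\leqslant c\|x\|^2$. Put

$$G_m(x)=\frac1{2m}\int_m^{2m}e^{2s}\big(\rho(e^{-s}x)+\rho(-e^{-s}x)\big)\,ds.$$

Fix a ball about $0$ and $\varepsilon>0$. For large $m$, the map $G_m$ is defined and even on this ball and takes values in $\overline\Gamma$. Moreover $G_m(0)=0$, $G_m'(0)=0$, and $G_m''$ belongs to the closed $\varepsilon$-neighbourhood of $\mathcal HF(0)$. Hence a subsequence converges locally uniformly to an even map $G:X\to\overline\Gamma$ with $G''\in\mathcal HF(0)$. For $t>0$ and large $m$, shifting the variable of integration gives

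$$\|t^{-2}G_m(tx)-G_m(x)\|\leqslant 2cm^{-1}|\log t|\,\|x\|^2.$$

So $G$ is a model. ∎

For a convex cone $K\subset Y$, let $C(K)$ be the cone of all finite sums $\sum_j y^j\otimes v_jv_j^T$ with $y^j\in K$ and $v_j\in X$.

**LEMMA 2.2.** *Let $H\subset E^k$ be a nonempty compact convex set with support function $h$. If $h\geqslant0$ on $C(\Lambda)$, then $H$ contains an element admissible on $X$.*

PROOF: The admissible elements form the closed convex cone $C(\Lambda)^+$. If this cone misses $H$, separation gives $B\in\overline{C(\Lambda)}$ with $h(B)<0$. This is impossible, since $h$ is continuous. ∎

The next lemma is an application of the Gaussian interpolation formula, familiar from the comparison inequalities of Slepian and Kahane (see [10]).

**LEMMA 2.3.** *Let $g$ be a real-valued model with $g''\in H$, and let $h$ be the support function of $H$. For positive semidefinite $P$ put $\Phi_g(P)=2\,\mathbb E\,g(Z_P)$, where $Z_P$ is a centred Gaussian vector with covariance $P$. Then, for positive semidefinite $P,P'$ and $a,b\geqslant0$,*

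$$a\Phi_g(P)-b\Phi_g(P')\leqslant h(aP-bP'). \tag{2.1}$$

PROOF: Since $\Phi_g(aP)=a\Phi_g(P)$, we may take $a=b=1$. Choose $Z_P$ and $Z_{P'}$ independent, and put $Z(t)=\sqrt t\,Z_P+\sqrt{1-t}\,Z_{P'}$. For a mollification $\tilde g$ of $g$ and $0<t<1$, Gaussian integration by parts gives

$$\frac d{dt}\,2\,\mathbb E\,\tilde g(Z(t))=\mathbb E\operatorname{tr}\big((P-P')\,\tilde g''(Z(t))\big)\leqslant h(P-P').$$

Integrate over $t$ and let $\tilde g\to g$. The limit is justified by the quadratic growth of $g$. ∎

In the plane a stronger mean value theorem holds.

**LEMMA 2.4.** *Let $g$ be a real-valued model on $R^2$ with $g''\in H$, and let $h$ be the support function of $H$.*

*1. If a symmetric matrix $N$ satisfies $N[v,v]=2g(v)$ on three distinct lines through $0$, then $N\in H$.*

*2. Let $v_1,\dots,v_m\in R^2$ and $c_1,\dots,c_m\in R$. Assume either that $m\leqslant3$, or that some quadratic form $q$ satisfies $c_jq(v_j)>0$ whenever $c_j\ne0$. Then*

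$$2\sum_j c_jg(v_j)\leqslant h\Big(\sum_j c_jv_jv_j^T\Big). \tag{2.2}$$

PROOF: 1. After subtracting $2^{-1}N[x,x]$, we may assume that $g$ vanishes on the three lines, and we must show that $0\in H$. Suppose not. Then the matrices $B$ with $\operatorname{tr}(BN')>0$ for all $N'\in H$ form a nonempty open set. Choose a nonsingular $B$ in this set such that $B[\xi,\xi]\neq0$ for the unit normals $\xi$ of the three lines. After a linear change of variables, and possibly a change of the sign of $g$, one of two cases occurs.

*Case 1: $\Delta g>0$ almost everywhere.* In polar coordinates $g=r^2\varphi(2\theta)$, where $\varphi$ has period $2\pi$, and $\Delta g=4(\varphi''+\varphi)$. If $a<b<a+\pi$ and $\varphi(a)=\varphi(b)=0$, integration by parts gives

$$\varphi'(b)\sin(b-a)=\int_a^b(\varphi''+\varphi)(t)\sin(t-a)\,dt>0,$$

$$-\varphi'(a)\sin(b-a)=\int_a^b(\varphi''+\varphi)(t)\sin(b-t)\,dt>0.$$

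Three zeros of $\varphi$ divide the circle into three arcs, at least two of which are shorter than $\pi$. At the common endpoint of these two arcs, $\varphi'$ is both positive and negative, a contradiction.

*Case 2: $g_{st}>0$ almost everywhere in coordinates $(s,t)$, and none of the three lines is an axis.* Two of the lines have slopes of the same sign. Replacing $g$ by $-g(s,-t)$ if necessary, we may assume that these slopes are positive.

Put $\gamma(\mu)=g(1,\mu)$. Then $g_{st}=\gamma'(\mu)-\mu\gamma''(\mu)$ with $\mu=t/s$, so $\gamma'(\mu)/\mu$ is strictly decreasing on $(-\infty,0)$ and on $(0,\infty)$. It follows that $\gamma_+(u)=\gamma(\sqrt u)$ is strictly concave and $\gamma_-(u)=\gamma(-\sqrt u)$ is strictly convex on $[0,\infty)$. Both functions have the value $a=g(1,0)$ at $0$, and $\gamma_\pm(u)/u\to b=g(0,1)$ as $u\to\infty$.

Since $\gamma_+$ has two positive zeros, it has no other zero, and $a<0$, $b<0$. By convexity $\gamma_-(u)\leqslant a+bu<0$. Thus $g$ cannot vanish on the third line, a contradiction.

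2. Suppose that $m\leqslant3$. Choose three distinct lines containing all the $v_j$. There is a unique $N$ with $N[v,v]=2g(v)$ on these lines, and (2.2) follows from $N\in H$.

In the other case, discard the terms with $c_j=0$ and put $B=\sum c_jv_jv_j^T$. The polyhedron

$$\Big\{t\in R^m_+:\sum t_jc_jv_jv_j^T=B\Big\}$$

contains $(1,\dots,1)$. It is bounded, because $\sum t_jc_jq(v_j)$ is constant on it. The function $2\sum t_jc_jg(v_j)$ therefore attains its maximum at a vertex. A vertex has at most three nonzero coordinates, so this maximum is at most $h(B)$. ∎

Our last lemma supplies the obstruction in three variables. Let $L$ be the $x_3$-axis of $R^3$.

**LEMMA 2.5.** *There is a real-valued model $\psi$ on $R^3$, smooth away from $0$, such that $\Delta\psi\leqslant-1$ away from $0$ and $\psi>0$ on $(L\cup L^\perp)\setminus\{0\}$.*

PROOF: Consider the Legendre functions

$$p(t)=\tfrac12(3t^2-1),\qquad q(t)=p(t)\operatorname{artanh}t-\tfrac32t.$$

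Both solve $(1-t^2)u''-2tu'+6u=0$. Hence $\|x\|^2p(x_3/\|x\|)$ is harmonic, and $\|x\|^2q(x_3/\|x\|)$ is harmonic off $L$. With $\tau=3^{-1/2}$, define

$$\omega(t)=\begin{cases}q(|t|)&\text{if } |t|\leqslant\tau,\\ \min\{q(|t|),p(t)\}&\text{if } \tau<|t|<1,\\ 1&\text{if } |t|=1.\end{cases}$$

The function $q$ is odd and is negative on $(0,\tau]$, so $\omega=\min\{q,-q\}$ near $0$. Since $q(\tau)<0=p(\tau)$, we have $\omega(t)=q(|t|)$ near $\pm\tau$. Since $q(t)\to+\infty$ as $t\to1$, we have $\omega=p$ near $\pm1$. Therefore

$$\psi_0(x)=\|x\|^2(\omega-p/2)(x_3/\|x\|)$$

is, near each $x\neq0$, the minimum of at most two harmonic functions. It is thus continuous and superharmonic away from $0$. It equals $1/2$ at the unit vectors of $L$ and $1/4$ at those of $L^\perp$.

Let $\psi_1(x)=\int_{SO(3)}\psi_0(Ox)\kappa(O)\,dO$, where $\kappa$ is a smooth probability density supported close to the identity. Then $\psi_1$ is even and homogeneous of degree two. Away from $0$ it is smooth and superharmonic, and it is still positive on $L\cup L^\perp$. For small $\varepsilon>0$, the function $\psi=\varepsilon^{-1}\psi_1-\|x\|^2$ has the required properties. ∎

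Observe that

$$\operatorname{tr}N\leqslant-1\qquad(\forall N\in\partial^2\psi(0)). \tag{2.3}$$

So no element of $\partial^2\psi(0)$ is nonnegative on both $L$ and $L^\perp$.

## 3. UNIFORM NECESSARY CONDITIONS

The answer to our question is expressed by the following sign condition:

$$\begin{gathered}\text{for each } i,\ \Lambda \text{ has at most one extreme ray on which } y_i>0,\\ \text{and at most one extreme ray on which } y_i<0.\end{gathered} \tag{3.1}$$

**THEOREM 3.1.** *Let $\operatorname{int}\Gamma\ne\emptyset$.*

*1. If (3.1) holds then, for every $F\in\mathcal I(A,Q)$, some element of $\partial^2F(x_0)$ is admissible on $X$.*

*2. Conversely, suppose that (3.1) fails, and let $V\subset X$ be a subspace of dimension at least three. Then there is $F\in\mathcal I(A,Q)$ such that no element of $\partial^2F(x_0)$ is admissible on $V$. One can even arrange that $F(x)-F(x_0)\in\operatorname{int}\Gamma$ for all $x\neq x_0$.*

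PROOF:

1. *Sufficiency.* By (3.1), $D$ has at most $2k$ extreme points $y^j$. Every $B\in C(\Lambda)$ can therefore be written as $B=\sum_jy^j\otimes P_j$ with $P_j$ positive semidefinite. Let $G=(g_1,\dots,g_k)$ be given by Lemma 2.1, and let $h_i$ be the support function of $\partial^2f_i(0)$.

The sum $B_i=\sum_jy^j_iP_j$ has at most one positive and at most one negative coefficient. So (2.1) gives $h_i(B_i)\geqslant\sum_jy_i^j\Phi_{g_i}(P_j)$. Adding over $i$, we obtain

$$\sum_ih_i(B_i)\geqslant2\sum_j\mathbb E\,\langle y^j,G(Z_{P_j})\rangle\geqslant0, \tag{3.2}$$

because $G$ takes values in $\overline\Gamma$. The left side is the support function of $\partial^2F(0)$ at $B$, and Lemma 2.2 applies.

2. *Necessity.* There are a vector $e$, equal to plus or minus a coordinate vector of $Y$, and two extreme points $y^1\neq y^2$ of $D$ such that

$$\langle y^1,e\rangle>0,\qquad\langle y^2,e\rangle>0. \tag{3.3}$$

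Every extreme point of a compact convex set is a limit of exposed points [11, Theorem 18.6], so we may take $y^1$ and $y^2$ exposed. Since $\langle y,z_0\rangle=1$ on $D$, there are then $z_1,z_2\in Y$ such that

$$\langle y,z_a\rangle\geqslant0\ \text{ on } D,\ \text{ with equality exactly at } y=y^a\qquad(a=1,2). \tag{3.4}$$

Choose orthonormal coordinates in $X$ whose first three axes lie in $V$, and identify the span of these axes with $R^3$. On the product of $D$ and the unit sphere of $R^3$, consider

$$\alpha(y,x)=x_3^2\langle y,z_1\rangle+(x_1^2+x_2^2)\langle y,z_2\rangle,\qquad\beta(y,x)=\psi(x)\langle y,e\rangle.$$

The function $\alpha$ is nonnegative. It vanishes only if $y=y^1$ and $x\in L$, or $y=y^2$ and $x\in L^\perp$. At those points $\beta>0$. Hence $\alpha$ is bounded away from zero on the compact set $\{\beta\leqslant0\}$, and $\alpha+\varepsilon\beta>0$ everywhere for some $\varepsilon>0$. Put

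$$F(x)=Ax+x_3^2z_1+(x_1^2+x_2^2)z_2+\varepsilon\psi(x_1,x_2,x_3)\,e+\sum_{l>3}x_l^2\,z_0. \tag{3.5}$$

Then $F'(0)=A$, and $\langle y,F(x)\rangle>0$ for $y\in D$ and $x\neq0$. Thus $F(x)\in\operatorname{int}\Gamma$ for $x\ne0$, and $F\in\mathcal I(A,Q)$.

All components of $F$ but one are polynomials. So to each $M\in\partial^2F(0)$ there corresponds $N\in\partial^2\psi(0)$ with

$$M[v,v]=2v_3^2z_1+2(v_1^2+v_2^2)z_2+\varepsilon N[v,v]\,e\qquad(v\in R^3). \tag{3.6}$$

Suppose that $M$ is admissible on $V$. Pairing (3.6) with $y^1$ shows that $N$ is nonnegative on $L$, and pairing it with $y^2$ shows that $N$ is nonnegative on $L^\perp$. This contradicts (2.3). ∎

**REMARK 3.1.** Condition (3.1) forces $\overline\Gamma$ to be polyhedral, with at most $2k$ facets. The theorem also shows that the largest $d$ such that every $F\in\mathcal I(A,Q)$ has an admissible element on every $d$-dimensional subspace is $1$, $2$ or $n$. All three possibilities occur (see Section 4).

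**THEOREM 3.2.** *Let $\operatorname{int}\Gamma\neq\emptyset$, and assume that one of the following conditions holds:*

(a) $Q\supset R^k_+$;

(b) $\dim\Lambda\leqslant3$;

(c) *$Q$ is the Lorentz cone $\{z:z_1\geqslant\|(z_2,\dots,z_k)\|\}$.*

*Then, for every $F\in\mathcal I(A,Q)$ and every two-dimensional subspace $V\subset X$, some element of $\partial^2F(x_0)$ is admissible on $V$.*

PROOF: Restrict the model $G$ of Lemma 2.1 and the sets $\partial^2f_i(0)$ to $V$, and identify $V$ with $R^2$. For the rest of this proof, $E$ and $C(\cdot)$ refer to $R^2$. Let $h_i$ be the support functions of the restricted sets. Call a representation

$$B=\sum_{j=1}^my^j\otimes v_jv_j^T\qquad(y^j\in\Lambda,\ v_j\neq0) \tag{3.7}$$

*good* if either $m\leqslant3$, or for each $i$ there is a quadratic form $q_i$ with $y_i^jq_i(v_j)>0$ whenever $y_i^j\neq0$. For a good representation, (2.2) gives

$$\sum_ih_i(B_i)\geqslant2\sum_j\langle y^j,G(v_j)\rangle\geqslant0.$$

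By Lemma 2.2, it is enough to find a good representation of each nonzero $B\in C(\Lambda)$.

(a) Here $\Lambda\subset R^k_+$, and every representation is good, with $q_i(v)=\|v\|^2$.

(b) We first observe that, if $K\subset\Lambda$ is a closed convex cone of dimension at most two, then each element of $C(K)$ has a representation with $m\leqslant2$. Indeed, $K$ has two generators, so the element has the form $y^1\otimes P_1+y^2\otimes P_2$. The positive semidefinite matrices $P_1$ and $P_2$ are simultaneously diagonalisable by congruence, which gives the claim.

We may thus assume that $W=\operatorname{span}\Lambda$ has dimension three. The idea is to shrink $\Lambda$ until $B$ reaches the boundary. Fix $y^*\in D$ and put

$$S_sy=sy+(1-s)\langle y,z_0\rangle y^*,\qquad\Lambda_s=S_s\Lambda\subset\Lambda\qquad(0\leqslant s\leqslant1).$$

Let $S_s$ act on the first factor of $W\otimes E$, and normalise $B$ so that $\langle B,z_0\otimes I\rangle=1$. Then $B\in C(\Lambda_s)$ if and only if $B\in S_s\Omega$, where

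$$\Omega=\operatorname{conv}\{y\otimes vv^T:y\in D,\ \|v\|=1\}.$$

Since $\Omega$ is compact, there is a least $\sigma\in[0,1]$ with $B\in C(\Lambda_\sigma)$. If $\sigma=0$, then $\Lambda_\sigma$ is a ray and the observation applies.

Let $\sigma>0$. For $0<s<\sigma$ we have $S_s^{-1}B\notin C(\Lambda)$. Letting $s\to\sigma$, we see that $B$ is not an interior point of $C(\Lambda_\sigma)$ in $W\otimes E$. So some nonzero linear functional on $W\otimes E$ is nonnegative on $C(\Lambda_\sigma)$ and vanishes at $B$. Write it as $y\otimes P\mapsto\operatorname{tr}(T(y)P)$, where $T:W\to E$ is a nonzero linear map.

Take a representation (3.7) with $y^j\in\Lambda_\sigma$. Each $T(y^j)$ is positive semidefinite, and $T(y^j)[v_j,v_j]=0$. Hence

$$T(y^j)=c_j(Jv_j)(Jv_j)^T,\qquad c_j\geqslant0,$$

where $J$ is the rotation through a right angle. If $T$ has rank three, then $y^j_i=c_jq_i(v_j)$, where $q_i(v)$ is the $i$th component of $T^{-1}((Jv)(Jv)^T)$. The representation is then good.

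Suppose that $T$ has rank $r\leqslant2$. The matrices $ww^T$ belonging to at most three distinct lines are linearly independent. So the terms with $c_j>0$ involve at most $r$ lines, and they can be merged into at most $r$ terms. The other terms add up to an element of $C(\Lambda_\sigma\cap\ker T)$, which by the observation needs at most two terms.

This gives $m\leqslant3$, unless $r=2$ and there are two merged terms. In that case $\Lambda_\sigma\cap\ker T$ is at most a ray, so the other terms add up to some $y^0\otimes P$. Let $v$ be the direction of one merged term. Taking $\lambda\geqslant0$ as large as possible, write $P=\lambda vv^T+ww^T$. Merging once more leaves at most three terms.

(c) Here $\Lambda=Q\cap\ker A^T$. Take any representation (3.7). If all the $y^j$ are parallel, the observation in (b) applies. Otherwise $y^*=\sum\|v_j\|^2y^j$ lies in $\operatorname{int}Q$. The subspace

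$$W=\Big\{\sum_jN[v_j,v_j]\,y^j:N\in E\Big\}\subset\ker A^T$$

contains $y^*$ and has dimension at most three, and $B\in W\otimes E$.

Consider the form $\ell(y,y')=y_1y_1'-\sum_{i>1}y_iy_i'$. It is negative definite on the $\ell$-orthogonal complement of $y^*$, and hence on that of $W$. So the $\ell$-orthogonal projection $\Pi$ onto $W$ exists. For $y\in Q$ it satisfies

$$\ell(\Pi y,\Pi y)\geqslant\ell(y,y)\geqslant0,\qquad\ell(\Pi y,y^*)=\ell(y,y^*)\geqslant0.$$

Therefore $\Pi Q\subset Q$, and $B=\sum\Pi y^j\otimes v_jv_j^T\in C(\Lambda\cap W)$. The argument of (b), applied to $\Lambda\cap W$, gives a good representation. ∎

**REMARK 3.2.** Theorem 3.2 fails for general cones (Example 4.3). We do not have a description of all pairs $(A,Q)$ for which its conclusion holds.

Call a nonempty set of indices *positively dependent* if some combination of the corresponding rows of $A$, with positive coefficients, is zero.

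**COROLLARY 3.1.** *Let $Q=R^k_+$. Every $F\in\mathcal I(A,Q)$ has, for each plane through $0$, an element of $\partial^2F(x_0)$ admissible on that plane. If $n\geqslant3$, then (1.3) holds for every $F\in\mathcal I(A,Q)$ if and only if the minimal positively dependent sets are pairwise disjoint.*

PROOF: The extreme rays of $\{y\geqslant0:A^Ty=0\}$ correspond bijectively, through their supports, to the minimal positively dependent sets. Apply Theorems 3.1 and 3.2. ∎

**REMARK 3.3.** If $f_2'(x_0),\dots,f_k'(x_0)$ are linearly independent, as in the sufficient condition of Hanson and Rueda [8], there is at most one such set. Every $R^k_+$-invex $C^{11}$-map of this kind therefore satisfies (1.3).

**COROLLARY 3.2.** *Fix $n$ and $k$. Statement (1.3) holds for all pairs $(A,Q)$ satisfying (1.4) and all $F\in\mathcal I(A,Q)$ if and only if $n=1$, or $k=1$, or $n=2$ and $k\leqslant3$.*

PROOF: The three positive cases follow from (1.2), Theorem 3.1 and Theorem 3.2(b), respectively. If $n\geqslant3$ and $k\geqslant2$, take $A=0$ and $Q=\{z:z_1\geqslant|z_2|\}$. The extreme multipliers $(1,\pm1,0,\dots,0)$ violate (3.1). The case $n=2$, $k\geqslant4$ is covered by Example 4.3. ∎

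## 4. EXAMPLES

The following examples realise the three possibilities of Remark 3.1. In each of them $x_0=0$.

**EXAMPLE 4.1.** Condition (3.1) describes the balance inequalities of a flow with gains, the coordinates being the arcs and the extreme rays being the nodes. For instance, let $f_1,\dots,f_4$ be $C^{11}$-functions on $R^n$ which vanish at $0$ together with their gradients, and suppose that near $0$

$$f_1\geqslant f_2+f_3,\qquad f_2\geqslant f_4,\qquad f_3+f_4\geqslant0.$$

The extreme multipliers $(1,-1,-1,0)$, $(0,1,0,-1)$ and $(0,0,1,1)$ satisfy (3.1). So there are $M_i\in\partial^2f_i(0)$ for which $M_1-M_2-M_3$, $M_2-M_4$ and $M_3+M_4$ are all positive semidefinite.

**EXAMPLE 4.2.** Let $n=k=3$, $Q=R^3_+$, and

$$f_1=x_1+\psi(x),\qquad f_2=-x_1+c(x_1^2+x_2^2),\qquad f_3=-x_1+cx_3^2.$$

By Lemma 2.5 and homogeneity, $f_1+f_2\geqslant0$ and $f_1+f_3\geqslant0$ everywhere if $c$ is large. Hence $F(x)\in A\eta(x)+Q$ for all $x$, with the $C^{11}$-map $\eta(x)=(f_1(x),x_2,x_3)^T$.

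The cone $\Lambda$ is generated by $(1,1,0)$ and $(1,0,1)$. If $M\in\partial^2F(0)$ were admissible on $X$, then $M_1\in\partial^2\psi(0)$ would be nonnegative on $L$ and on $L^\perp$, contrary to (2.3). Nevertheless, each plane has an admissible element, by Corollary 3.1.

**EXAMPLE 4.3.** This example rests on the familiar failure of Riesz interpolation for symmetric matrices. Let $n=2$, $k\geqslant4$, $A=0$, and

$$Q=\{z:|z_1|\leqslant z_4\leqslant z_3-|z_2|\}.$$

This closed cone has nonempty interior. Put

$$f_1=x_1^2-x_2^2,\qquad f_2=2x_1x_2,\qquad f_3=\tfrac32\|x\|^2,\qquad f_4=\frac{x_1^4+x_2^4}{\|x\|^2},$$

with $f_4(0)=0$ and $f_i=0$ for $i>4$. On the unit circle,

$$f_4=\tfrac12(1+f_1^2)\geqslant|f_1|,\qquad f_3-f_4=\tfrac12(1+f_2^2)\geqslant|f_2|.$$

Thus $F\in\mathcal I(0,Q)$. An element admissible on $R^2$ would give a quadratic form $q$ with $|f_1|\leqslant q\leqslant f_3-|f_2|$. Evaluation on the two axes shows that the trace of $q$ is at least $2$, and evaluation on the two diagonals shows that it is at most $1$. So there is no such element. Adding unused variables gives the same failure on a plane for every $n\geqslant2$.

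## 5. OTHER CRITERIA AND OTHER HESSIANS

We first show that, in the positive cases above, the generalised Hessians of an invex map obey no restriction other than (1.3). The construction is a second order analogue, subject to invexity, of the realisation of compact convex sets as Clarke Jacobians by Bartl and Fabian [2].

**THEOREM 5.1.** *Let $\operatorname{int}\Gamma\neq\emptyset$. Assume either (3.1), or that $n=2$ and one of the conditions of Theorem 3.2 holds. Let $H_1,\dots,H_k\subset E$ be nonempty compact convex sets. Then there is $F\in\mathcal I(A,Q)$ with $\partial^2f_i(x_0)=H_i$ for all $i$ if and only if $H=H_1\times\dots\times H_k$ contains an element admissible on $X$.*

PROOF: Necessity was proved in Section 3. For sufficiency, let $M\in H$ be admissible on $X$. Choose a sequence $N^j\in H$ $(j\geqslant2)$ each of whose tails is dense in $H$. Choose points $a_j$ with $\|a_j\|=2^{-j}$, so that the balls of radius $4^{-j}$ about the $a_j$ are disjoint. Let $\chi:R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Put

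$$b_j(x)=\tfrac12\,\chi\big(j^{-1}\log(4^j\|x-a_j\|)\big)\,(N^j-M)[x-a_j,x-a_j],$$

with $b_j(a_j)=0$. This map is smooth and is supported in the $j$th ball. Uniformly in $x$, we have $b_j''=\chi(\cdots)(N^j-M)+O(1/j)$.

The sum $b=\sum b_j$ thus has bounded Hessian away from $0$. Also $b(x)=O(\|x\|^4)$ and $b'(x)=O(\|x\|^2)$. Hence

$$F(x)=Ax+\tfrac12M[x,x]+\|x\|^3z_0+b(x) \tag{5.1}$$

is a $C^{11}$-map with $F'(0)=A$. For small $x\neq0$ we have $\|x\|^3z_0+b(x)\in\operatorname{int}\Gamma$, while the first two terms belong to $\overline\Gamma$. So $F\in\mathcal I(A,Q)$.

Finally, $F''(0)=M$, the distance from $F''(x)$ to $H$ tends to $0$ as $x\to0$, and $F''(a_j)-N^j\to0$. Therefore $\partial^2f_i(0)=H_i$ for each $i$. ∎

**REMARK 5.1.** The same construction shows that, under (1.4), the sufficient condition of [12, Theorem 3.2] cannot be weakened in terms of $A$ and $\partial^2F(x_0)$. If that condition fails for $H$, there are $M\in H$, $v\neq0$ and $y\in D$ with $yM[v,v]\leqslant0$. Use this $M$ in (5.1), with $-z_0$ in place of $z_0$. Then $\partial^2F(0)=H$, but $\langle y,F(tv)\rangle\leqslant-t^3\|v\|^3+O(t^4)$ as $t\downarrow0$. So $F$ is not invex.

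In vector optimisation one often uses the smaller set $\mathcal HF(x_0)$ instead of the product (see [6]). To cover both, let $\mathcal P$ be a partition of $\{1,\dots,k\}$ into blocks $I$, and put

$$\partial^2_{\mathcal P}F(x_0)=\prod_{I\in\mathcal P}\mathcal HF_I(x_0),\qquad F_I=(f_i)_{i\in I}.$$

The corresponding form of (3.1) is:

$$\begin{gathered}\text{for each } e\in Y \text{ supported in a single block,}\\ \text{at most one extreme point } y \text{ of } D \text{ satisfies } \langle y,e\rangle>0.\end{gathered} \tag{5.2}$$

**THEOREM 5.2.** *Let $\operatorname{int}\Gamma\neq\emptyset$.*

*1. Theorem 3.1 remains true with $\partial^2_{\mathcal P}F(x_0)$ and (5.2) in place of $\partial^2F(x_0)$ and (3.1).*

*2. Let $V\subset X$ be a subspace of dimension at least two. Then $\mathcal HF(x_0)$ contains an element admissible on $V$ for every $F\in\mathcal I(A,Q)$ if and only if $\Lambda$ is a ray or $\{0\}$.*

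PROOF: 1. Assume (5.2), and fix a block $I$. Two nonzero vectors which are not negative multiples of each other both have positive inner product with some vector. Hence the nonzero parts $y_I$ of the extreme points of $D$ are pairwise negative multiples of each other, and there are at most two of them. So $D$ has finitely many extreme points $y^j$, and $y^j_I=\lambda_jc$ for some $c\in R^I$, with at most one positive and at most one negative $\lambda_j$.

Let $G$ be given by Lemma 2.1, let $B=\sum y^j\otimes P_j\in C(\Lambda)$, and let $h_I$ be the support function of $\mathcal HF_I(0)$. Applying (2.1) to $\langle c,G_I\rangle$ gives

$$h_I(B_I)\geqslant2\sum_j\mathbb E\,\langle y_I^j,G_I(Z_{P_j})\rangle.$$

We add over the blocks and conclude as in (3.2).

If (5.2) fails, then (3.3) holds for a vector $e$ supported in one block. For the map (3.5), every element of $\partial^2_{\mathcal P}F(0)$ still has the form (3.6), and the earlier proof applies.

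2. If $\Lambda$ is a ray or $\{0\}$, apply part 1 with a single block. Otherwise $D$ has two exposed points $y^1\ne y^2$. Take $z_1,z_2$ as in (3.4), and take $d_1,d_2\in Y$ with $\langle y^a,d_b\rangle=\delta_{ab}$. Choose orthonormal coordinates in $X$ whose first two unit vectors $e_1,e_2$ lie in $V$. Put

$$\zeta=\frac{x_1^2x_2^2(x_1^2-x_2^2)}{x_1^2+x_2^2},\qquad u=\partial_2^2\zeta-(x_1^2+x_2^2),\qquad w=-\partial_1^2\zeta.$$

Extended by $0$ at the origin, $u$ and $w$ are models on $R^2$. They satisfy $u(e_1)=1$ and $w(e_2)=2$, and $\partial_1^2u+\partial_2^2w=-2$ away from the origin. By the compactness argument used for (3.5), the map

$$F(x)=Ax+x_1^2z_1+x_2^2z_2+\varepsilon(u\,d_1+w\,d_2)+\sum_{l>2}x_l^2\,z_0$$

belongs to $\mathcal I(A,Q)$ for small $\varepsilon>0$. Every Hessian $M$ of $F$, and hence every $M\in\mathcal HF(0)$, satisfies

$$y^1M[e_1,e_1]+y^2M[e_2,e_2]=-2\varepsilon.$$

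No such $M$ is admissible on $V$. ∎

**REMARK 5.2.** Thus, as soon as $\Lambda$ has two extreme rays, the positive results of Section 3 depend on the choice of the product Hessian made in [12].
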